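\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defeq}{\triangleq}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wset}{\mathbf{W}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\tg}{\tilde{\mathbf{g}}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
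\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\textup{Regret}}
\newcommand{\huber}{\textup{huber}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathcal{F}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Online Learning with Optimism and Arbitrary Linear Feedback:\\
The Exact Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real-time learner hears about each loss in stages: first a forecast, then provisional estimates, and perhaps eventually the truth. We determine the minimax regret of optimistic online convex optimization under every linear feedback scheme of this kind and every finite set of quadratic bounds on the errors. The answer is exact on Euclidean balls of sufficient dimension, and, for mean-square bounds, correct within a factor of two on every domain. Under one bound, it is the radius of the domain times the largest uncertainty about the running sum of gradients \emph{in any single round}. The optimal algorithm is optimistic follow-the-regularized-leader with a hint correction that it learns from its own movements, without observing any error. As consequences, we find the exact trade-off between hints about the past and hints about the future, the optimal rate under revised feedback, and a tuning-free algorithm whose regret is, up to a necessary logarithm, the $\ell^1$ norm of the Fourier transform of the hint errors in place of the usual $\ell^2$ norm.
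\end{abstract}

\section{Introduction}

In online convex optimization, a learner chooses plays $\ww_1,\dots,\ww_T$ from a convex set $\wset$ and pays convex losses $\ell_t(\ww_t)$. It is judged by $\regret_T(\uu)=\sum_{t=1}^T(\ell_t(\ww_t)-\ell_t(\uu))$ and by $\regret_T=\sup_{\uu\in\wset}\regret_T(\uu)$. In forecasting applications, information about $\ell_t$ seldom arrives all at once. A guess is available before the play, provisional figures follow and are revised, and the final value comes weeks later or never.

\citet{flaspohler2021} showed that a single device handles both guesses and delays. An optimistic learner needs only an estimate of the running sum of gradients, and its regret is controlled by adding up, over rounds, a Huber penalty on the error of that estimate. This guarantee is still the basis of current work \citep{abdullah2026}. It charges for every round separately, although successive errors are closely related: one bad guess contaminates every estimate until it is corrected. \citeauthor{flaspohler2021} left open which loss properly measures the effect of a hint on regret, and how hints about the past compare with hints about the future. Both are parts of a broader question. Given what the learner will be told, when, and how accurately, what is the smallest regret that it can guarantee?

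We answer this question whenever the feedback is linear and its accuracy is described by quadratic inequalities. The model includes delays, forecasts, revisions, aggregated reports, and their combinations. We obtain:
\begin{enumerate}
\item An optimistic algorithm that corrects its hints without observing their errors. Its regret bound may use \emph{any} quadratic form that dominates the largest single squared error, in place of the sum of all squared errors (Thms.~\ref{sco_regret}--\ref{simplex_regret}).
\item The exact minimax regret for every linear feedback scheme, attained by this algorithm (Thm.~\ref{minimax}). This is our main result.
\item The trade-off between past and future hints (Cor.~\ref{past_future}), and the optimal rate for every schedule of revisions (Cor.~\ref{revisions}). If estimates of age $k$ have error of order $k^{-1/2}$, the rate is $\sqrt T\log T$, where the known guarantee is $T^{3/4}$.
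\item A tuning-free algorithm that adapts to the spectrum of the errors, with matching lower bounds (Thm.~\ref{free_regret}, Cor.~\ref{spectral_regret}, Props.~\ref{spectral_lower} and~\ref{log_lower}).
\item A way to combine several hinters at an additional cost that grows only logarithmically with $T$ (Cor.~\ref{hinting}).
\end{enumerate}

\para{Notation}
We write $[b]\defeq\{1,\dots,b\}$ and $\g_{a:b}\defeq\sum_{t=a}^b\g_t$, where terms with $t\le0$ are zero. The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices. The domain $\wset\subset\R^d$ is compact and convex. Except when it is the simplex $\triangle_{d-1}$, we translate it so that its smallest enclosing ball is centered at the origin, and we call the radius of that ball $r>0$.

\section{Preliminaries: Optimism and Delay}

Fix subgradients $\g_t\in\partial\ell_t(\ww_t)$. A \emph{nowcast} is an estimate $\s_t$ of $\g_{1:t}$ that is available before play $t$. Its error is
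\[
\e_t\defeq\g_{1:t}-\s_t .
\]
Under a delay of $D$ rounds, the learner knows $\g_{1:t-D-1}$ and has a hint $\h_t$ for the missing sum $\g_{t-D:t}$. Then $\s_t=\g_{1:t-D-1}+\h_t$, and $\e_t$ is the hint error. With a Euclidean regularizer, optimistic delayed follow-the-regularized-leader plays
\begin{equation}\label{odftrl}\tag{ODFTRL}
\ww_t=\argmin_{\ww\in\wset}\ \inner{\s_t}{\ww}+\tfrac\lam2\norm{\ww}^2 .
\end{equation}
For $\huber(x,y)\defeq\frac12x^2-\frac12(|x|-|y|)_+^2$, \citet[Thm.~5]{flaspohler2021} prove that
\begin{equation}\label{huber_bound}
\regret_T(\uu)\le\frac\lam2\norm{\uu}^2+\frac1\lam\sum_{t=1}^T\huber(\norm{\e_t},\norm{\g_t})
\le\frac\lam2\norm{\uu}^2+\frac1{2\lam}\sum_{t=1}^T\norm{\e_t}^2 .
\end{equation}

\section{Online Learning with Self-Correcting Optimism}

\subsection{Movement as Feedback}

Our starting point is summation by parts.

\begin{lemma}[Regret in terms of movements]\label{by_parts}
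Fix $\uu\in\wset$, and set $\ww_{T+1}\defeq\uu$ and $\vv_t\defeq\ww_t-\ww_{t+1}$. Then
\[
\regret_T(\uu)\le\sum_{t=1}^T\inner{\g_t}{\ww_t-\uu}=\sum_{t=1}^T\inner{\s_t}{\vv_t}+\sum_{t=1}^T\inner{\e_t}{\vv_t}.
\]
\end{lemma}

The inequality is convexity, and the identity follows from $\ww_t-\uu=\vv_{t:T}$. The errors enter linearly, with coefficients that the learner produces itself:
\begin{quote}
\emph{The gradient needed to correct a hint is the learner's own movement, which requires no feedback.}
\end{quote}

To use this, let $B_t\in\R^{N\times d}$ be a \emph{feature matrix} known before play $t$. We say that $\z\in\R^N$ \emph{represents the errors} if $\e_t=B_t^\top\z$ for all $t\in[T]$. This restricts nothing when $N$ is large and the features are linearly independent. The learner never sees $\z$. It tracks $\y_t\defeq\sum_{k<t}B_k\vv_k$, which depends on the current play $\ww=\ww_t$ through
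\[
\y_1(\ww)\defeq\zero,\qquad \y_t(\ww)\defeq\y_{t-1}+B_{t-1}(\ww_{t-1}-\ww).
\]
Call a continuously differentiable \emph{potential} $U(\ww,\y)$ \emph{admissible} if $\ww\mapsto U(\ww,\y-B_t\ww)$ is concave on $\wset$ for every $\y$ and $t$. \emph{Self-correcting optimism} plays any $\ww_t\in\wset$ such that
\begin{equation}\label{sco}\tag{SCO}
\begin{gathered}
\inner{G_t(\ww_t)}{\ww-\ww_t}\ge0\quad\text{for all }\ww\in\wset,\quad\text{where}\\
G_t(\ww)\defeq\s_t+B_t^\top\nabla_{\y}U(\ww,\y_t(\ww))-\nabla_{\ww}U(\ww,\y_t(\ww)).
\end{gathered}
\end{equation}
Here $\nabla_{\y}U$ and $\nabla_{\ww}U$ are partial gradients. The first serves as an estimate of $\z$, and the second supplies the regularization. The following bound, proved in App.~\ref{proof_sco}, holds on every sequence, including those chosen adaptively.

\begin{theorem}[SCO regret]\label{sco_regret}
If $U$ is admissible, then the \ref{sco} plays exist. For every $\uu\in\wset$ and every $\z$ that represents the errors,
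\[
\regret_T(\uu)\le U(\ww_1,\zero)+\sup_{\y}\big\{\inner{\z}{\y}-U(\uu,\y)\big\}.
\]
\end{theorem}

\subsection{Regret Bounds for Correlated Errors}

A \emph{kernel} is a matrix $C\in\R^{T\times T}$ with entries $C_{tk}=\inner{\bb_t}{\bb_k}$ for some vectors with $\norm{\bb_t}\le1$. It defines the norm
\[
\norm{\e}_C\defeq\inf\{\norm{X}:\e_t=X\bb_t\text{ for all }t\in[T]\}.
\]
When $C$ is invertible, $\norm{\e}_C^2=\sum_{t,k}(C^{-1})_{tk}\inner{\e_t}{\e_k}$. Take the features $B_t\vv=\vv\bb_t^\top$ and the potential $U=\frac\lam2(\norm{\y}^2-\norm{\ww}^2)$. Then \ref{sco} becomes \emph{kernel optimistic FTRL},
\begin{equation}\label{koftrl}\tag{KOFTRL}
\ww_t\in\argmin_{\ww\in\wset}\ \Big\langle\s_t+\lam\sum_{k\le t-2}C_{tk}\vv_k,\ \ww\Big\rangle+\frac\lam2\norm{\ww}^2-\frac\lam2C_{t,t-1}\norm{\ww-\ww_{t-1}}^2,
\end{equation}
where the last term is absent for $t=1$. This is \ref{odftrl} with momentum whose memory is $C$. Each step is one projection, or one linear minimization if $C_{t,t-1}=1$. Row $t$ of $C$ is not needed before round $t$. The next two results are proved in Apps.~\ref{proof_koftrl} and~\ref{proof_simplex}.

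\begin{theorem}[KOFTRL regret]\label{koftrl_regret}
For every kernel $C$, every $\lam>0$, and every $\uu\in\wset$, the \ref{koftrl} plays satisfy
\[
\regret_T(\uu)\le\frac\lam2\norm{\uu}^2+\frac1{2\lam}\norm{\e}_C^2 .
\]
\end{theorem}

The choice $C=I$ returns \ref{odftrl} and the right side of \eqref{huber_bound}. Other choices can do much better. If $\e_t=\sum_{k\ge0}\kappa_k\f_{t-k}$ for a known filter $\kappa$, take the $\bb_t$ to be shifts of $\kappa/\norm{\kappa}_2$. Then $\norm{\e}_C^2\le\norm{\kappa}_2^2\sum_t\norm{\f_t}^2$, whereas $\sum_t\norm{\e_t}^2$ can approach $\norm{\kappa}_1^2\sum_t\norm{\f_t}^2$ when $\kappa\ge0$. If $\e_t$ is a fixed function of an observed context, and that function lies in a reproducing kernel Hilbert space with bounded kernel, then the regret is bounded independently of $T$. This is so even though no error is ever revealed.

On the simplex, the errors can be measured one expert at a time.

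\begin{theorem}[SCO regret on the simplex]\label{simplex_regret}
Let $\wset=\triangle_{d-1}$, let $C$ be a kernel, and let $M>0$. There is an admissible potential for which \ref{sco} satisfies $\regret_T\le4M\ln(d+1)$ whenever each coordinate of the errors has $\norm{(e_{t,i})_{t\in[T]}}_C\le M$. The order $M\ln d$ cannot be improved, even for $C=I$.
\end{theorem}

\para{Related work}
Hint errors have been paired with movements since the first analyses of optimism \citep{chiang2012,rakhlin2013}. Delay has likewise been reduced to drift or movement costs \citep{joulani2016,ryabchenko2026,qiu2026}. These analyses bound each pairing by a product of norms, which discards the relation between rounds. Our potentials are Burkholder functions for the classical $L^2$, $L\log L$, and exponential inequalities for martingale transforms \citep{burkholder1984}. \citet{foster2017,foster2018} brought such functions to online learning and applied them to sums of gradients. We apply them to the plays. Choosing a play by a fixed point, so that a kernel statistic stays small, is the method of defensive forecasting \citep{vovk2005}. Kernels over time were used by \citet{jacobsen2025} to measure moving comparators, and here the error sequence takes the role of the comparator.

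\section{Minimax Learning with Linear Feedback}

A \emph{linear feedback scheme} consists of vectors $\ab_1,\dots,\ab_T\in\R^n$ and subspaces $V_1\subseteq\dots\subseteq V_T\subseteq\R^n$. The environment chooses arbitrary \emph{forecasts} $\tg_t\in\R^d$ and a matrix $Z\in\R^{d\times n}$, whose columns list all the errors in the problem. The gradients are
\[
\g_t=\tg_t+Z\ab_t .
\]
Before play $t$, the learner has seen $\tg_1,\dots,\tg_t$ and $Z\cb$ for all $\cb\in V_t$, and nothing else. Any report on a linear combination of $\g_1,\dots,\g_t$ has this form once the known forecasts are subtracted, provided that its error is listed as a column of $Z$. Accuracy is described by $m$ \emph{budgets}
\begin{equation}\label{budgets}
\tr(ZQ_jZ^\top)\le1\quad\text{for }j\in[m],\qquad\text{where }Q_j\succeq0\text{ and }\textstyle\sum_jQ_j\succ0 .
\end{equation}
A budget may limit one error, a sum of squared errors, or the output of a filter. The learner knows the scheme and the budgets.

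\subsection{Regret as Uncertainty about the Running Sum}

Call $\x\in\R^n$ \emph{hidden at time $t$} if $\x\perp V_t$. Adding such a vector to a row of $Z$ changes nothing that is seen before play $t$. It does change the corresponding coordinate of $\g_{1:t}$, by $\inner{\ab_{1:t}}{\x}$. For $Q\succ0$, define the \emph{nowcast radius}
\[
\rho(Q)\defeq\max_{t\in[T]}\ \max\{\inner{\ab_{1:t}}{\x}:\x\perp V_t,\ \x^\top Q\x\le1\},
\qquad\text{and let}\qquad
\rho_*\defeq\inf_{\mu}\rho\Big(\sum_{j}\mu_jQ_j\Big),
\]
where $\mu$ ranges over probability vectors with positive entries. The next lemma, proved in App.~\ref{proof_radius}, gives the learner's and the environment's view of these numbers.

\begin{lemma}[Dual forms of the nowcast radius]\label{radius}
\leavevmode
\begin{enumerate}
\item[(i)] $\rho(Q)=\max_{t}\min_{\cb\in V_t}\norm{Q^{-1/2}(\ab_{1:t}-\cb)}$.
\item[(ii)] Call a finite family $(t_i,\x_i)$ \emph{feasible} if each $\x_i$ is hidden at time $t_i$ and $\sum_i\x_i^\top Q_j\x_i\le1$ for all $j$. Then $\rho_*^2$ is the supremum of the \emph{value} $\sum_i\inner{\ab_{1:t_i}}{\x_i}^2$ over feasible families. Families with at most $m$ members suffice.
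\end{enumerate}
\end{lemma}

By (i), if a row of $Z$ were Gaussian with covariance $Q^{-1}$, then $\rho(Q)^2$ would be the largest posterior variance of the running sum. The number $\rho_*^2$ is the value of a semidefinite program: minimize $\sum_j\nu_j$ over $\nu\ge0$, subject to $\sum_j\nu_jQ_j\succeq\ab_{1:t}\ab_{1:t}^\top$ on $V_t^\perp$ for every $t$. Our main result is proved in App.~\ref{proof_minimax}.

\begin{theorem}[Exact minimax regret]\label{minimax}
Fix any linear feedback scheme and any $m$ budgets.
\begin{enumerate}
\item[(a)] For every $\rho>\rho_*$, there are linear nowcasts and a kernel with which \ref{koftrl}, run with $\lam=\rho/r$, has $\regret_T\le r\rho$ on every domain and every sequence satisfying \eqref{budgets}.
\item[(b)] Suppose that $\wset$ contains an $m$-dimensional ball of radius $r$ centered at the origin. Then no learner, even a randomized one, can guarantee expected regret below $r\rho_*$. Hence the minimax regret equals $r\rho_*$.
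\item[(c)] Suppose instead that the environment may be random and \eqref{budgets} is required only in expectation. Then, on every domain, the minimax expected regret lies between $r\rho_*/2$ and $r\rho_*$.
\item[(d)] On the simplex, if each row of $Z$ satisfies \eqref{budgets}, then \ref{sco} attains $\regret_T\le4\rho\ln(d+1)$ for any $\rho>\rho_*$.
\end{enumerate}
\end{theorem}

For a single budget, part (b) applies to every centrally symmetric domain, including an interval. The lower bound is then the obvious one: if two sequences look alike up to round $t$ and their running sums differ by $2\rho$, one of them causes regret $r\rho$. The theorem says that this is the only obstruction. Guarding against it in all $T$ rounds costs no more than guarding against it in the worst round.

Now suppose that nowcasts are the only feedback. This is the scheme with $Z=(\e_1,\dots,\e_T)$, $\tg_t=\s_t-\s_{t-1}$, $V_t=\{\zero\}$, and $\ab_{1:t}$ the $t$-th basis vector. Lem.~\ref{radius}(i) gives $\rho(Q)^2=\max_t(Q^{-1})_{tt}$. Thm.~\ref{minimax}(b), together with Thm.~\ref{koftrl_regret} for $C=Q^{-1}$, then identifies all valid quadratic bounds.

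\begin{corollary}[Achievable quadratic penalties]\label{penalties}
Let $\wset$ be centrally symmetric and $Q\succ0$. A learner that sees only nowcasts can guarantee $\regret_T\le r$ whenever $\sum_{t,k}Q_{tk}\inner{\e_t}{\e_k}\le1$ if and only if
\[
\sum_{t,k}Q_{tk}\inner{\e_t}{\e_k}\ge\max_t\norm{\e_t}^2\quad\text{for all sequences }\e .
\]
\end{corollary}

\subsection{Hints about the Past and Hints about the Future}

Consider a delay of $D<T$ rounds. Before play $t$, the learner receives the true $\g_{t-D-1}$, a future hint $\tg_t=\g_t-\f_t$, and a past hint $\g_{t-D:t-1}-\p_t$. The following result is proved in App.~\ref{proof_past_future}.

\begin{corollary}[Past and future hints]\label{past_future}
Let $F,P>0$. Under the two budgets $\sum_t\norm{\f_t}^2\le F^2$ and $\sum_t\norm{\p_t}^2\le P^2$,
\[
\tfrac25\big(F^2+F\min(2P,DF)\big)\le\rho_*^2\le F^2+F\min(2P,DF).
\]
Moreover, $\rho_*\ge\big(1-(\tfrac{P}{F+P})^{D+1}\big)\sqrt{F^2+2FP}$.
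\end{corollary}

For long delays, the minimax regret on a ball therefore tends to exactly $r\sqrt{F^2+2FP}$. Errors about the past matter only through their product with errors about the future. Adding the two hints and applying \eqref{huber_bound} gives only $r(F+P)$ when the gradients are large. Since $F^2+2FP=2\,\huber(F+P,F)$, the Huber function turns out to be the right penalty, constant included, once the error of the future hint replaces the size of the gradient as its second argument.

\subsection{Revised Feedback}

Now suppose that before play $t+k$ the learner receives an estimate of $\g_t$ whose error has norm at most $\eps_k$, where $\eps_0\ge\eps_1\ge\dots>0$. The estimate of age $0$ is the forecast. If there are no forecasts, $\eps_0$ is a bound on $\norm{\g_t}$. Nothing else is assumed about the errors. The following result is proved in App.~\ref{proof_revisions}.

\begin{corollary}[Revised feedback]\label{revisions}
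Let $A_T\defeq\sum_{k=0}^{T-1}\eps_k/\sqrt{k+1}$. Then $\frac14A_T\sqrt T\le\rho_*\le2A_T\sqrt T$. Regret $\frac r4A_T\sqrt T$ is unavoidable already on a ball of dimension $T$ with zero forecasts.
\end{corollary}

Regret of order $\sqrt T$ is thus possible on all domains exactly when $\sum_k\eps_k/\sqrt{k+1}$ converges. The bound \eqref{huber_bound} requires $\sum_k\eps_k$ to converge. For $\eps_k=(k+1)^{-\alpha}$, the rates are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $0<\alpha<1/2$ & $\alpha=1/2$ & $1/2<\alpha<1$\\
\hline
\ref{odftrl} with the latest estimates & $T^{1-\alpha/2}$ & $T^{3/4}$ & $T^{1-\alpha/2}$\\
Minimax, attained by \ref{koftrl} & $T^{1-\alpha}$ & $\sqrt T\log T$ & $\sqrt T$\\
\hline
\end{tabular}
\end{center}
The first row is the true worst-case regret of \ref{odftrl} with the best $\lam$ (App.~\ref{proof_revisions}), so a sharper analysis of that algorithm could not close the gap.

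\para{Related work}
Exact minimax regret was known for immediate feedback on a ball \citep{abernethy2008}, and replication extends such results to a constant delay \citep{weinberger2002}. For unconstrained problems, \citet{hsieh2022} obtain optimal optimistic rates under delay by enlarging the step taken along the hint. \citet{baron2025} introduced adversarial learning with evolving observations. As in \eqref{huber_bound}, their full-information bound adds up the errors of the running sums over all rounds. The inner maximum in $\rho(Q)$ is the radius of information from optimal recovery, where Lem.~\ref{radius}(i) is standard \citep{micchelli1977}. For linear operators, the reduction of a causal problem to its worst single cut is the distance formula of \citet{arveson1975}. When all $V_t=\{\zero\}$, the program for $\rho_*$ is a relative of the ellipsoid form of the $\gamma_2$ norm \citep{matousek2020}. To our knowledge, these quantities have not previously been identified with minimax regret.

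\section{Tuning-free Learning without Observing Errors}\label{sec_free}

\ref{koftrl} needs a kernel and a value of $\lam$. The usual ways of choosing them from data are unavailable if the errors are never revealed. A different potential removes both choices. Split the rows of $B_t$ into blocks $B_{t,1},\dots,B_{t,J}$, each of operator norm at most $1$, and split $\y$ and $\z$ in the same way. For any $\eta>0$, set
\begin{equation}\label{cosh}
U(\ww,\y)\defeq\frac\eta2\Big(2-\frac{\norm{\ww}^2}{r^2}\Big)\frac1J\sum_{j=1}^J\cosh\frac{\norm{\y_j}}{3r},
\qquad
\Phi_J(a)\defeq\eta+3ra\ln\Big(1+\frac{12Jra}{\eta}\Big).
\end{equation}

\begin{theorem}[Tuning-free SCO regret]\label{free_regret}
With the potential \eqref{cosh}, the \ref{sco} plays satisfy $\regret_T\le\Phi_J(\sum_j\norm{\z_j})$ simultaneously for all decompositions $\e_t=\sum_jB_{t,j}^\top\z_j$.
\end{theorem}

The proof in App.~\ref{proof_free} also shows that each play can be computed by projected iterations that converge at a universal linear rate.

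One natural choice of blocks requires no knowledge of the feedback. For a sequence $\x_1,\dots,\x_L$ in $\R^d$, define
\[
\hat\x_j\defeq\sum_{t=1}^L\x_te^{-2\pi\mathrm{i}jt/L},\qquad
\fnorm{\x}\defeq\frac1L\sum_{j=0}^{L-1}\norm{\hat\x_j}\le\Big(\sum_{t=1}^L\norm{\x_t}^2\Big)^{1/2},
\]
where the inequality follows from Cauchy--Schwarz and Parseval. The \emph{Fourier blocks} are $B_{t,j}\vv\defeq(\cos(\pi jt/T)\vv,\,-\sin(\pi jt/T)\vv)$ for $0\le j<2T$.

\begin{corollary}[Spectral regret bound]\label{spectral_regret}
With the Fourier blocks, $\regret_T\le\Phi_{2T}(\fnorm{\x})$ for every sequence $\x$ of length $2T$ that begins with $\e_1,\dots,\e_T$. In particular, $\regret_T\le\Phi_{2T}(\fnorm{\e})$.

If $\e_t=\f_{t-D:t}$ for some $D<T$, then $\x$ can be chosen so that $\fnorm{\x}^2\le(D+1)\sum_t\norm{\f_t}^2$. If, in addition, the $\f_t$ are random with $\norm{\f_t}\le1$ and $\E\inner{\f_t}{\f_k}=0$ for $t\ne k$, then $\E\fnorm{\x}\le(2+\ln(D+1))\sqrt T$.
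\end{corollary}

Up to logarithms, a single algorithm that does not know $D$ thus has regret $\sqrt{(D+1)T}$ for adversarial gradients and $\sqrt T$ for independent mean-zero ones. In the second case, \eqref{huber_bound} gives $(D+1)^{1/4}\sqrt T$. The next two results show that both the norm and the logarithm are needed. All three are proved in App.~\ref{proof_spectral}.

\begin{proposition}[Optimality of the spectral norm]\label{spectral_lower}
Let $\gamma_0,\dots,\gamma_{T-1}>0$, with $\gamma_j=\gamma_{T-j}$ for $0<j<T$. If the learner sees only nowcasts, and the budgets are $\norm{\hat\e_j}\le\gamma_j$ for all $j$, then $\rho_*=\frac1T\sum_j\gamma_j$.
\end{proposition}

\begin{proposition}[Necessity of the logarithm]\label{log_lower}
Let $\wset=[-1,1]$, $T\ge2$, and $z=6^T\eta$. Suppose that a learner sees only nowcasts and has expected regret at most $\eta$ whenever they are all exact. Then it has expected regret at least $\frac14z\ln(z/\eta)$ on a sequence with errors $e_t=(-1)^{t+1}z$.
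\end{proposition}

\para{Related work}
The DORM and DORM+ algorithms of \citet{flaspohler2021} are tuning-free on the simplex with no logarithmic loss of this kind. They use delayed instantaneous regrets, so Prop.~\ref{log_lower} does not apply to them. Exponential potentials are standard for adapting to an unknown comparator norm \citep{mcmahan2014}, and \citet{zhang2023} combine parameter-free learners with temporal dictionaries to control dynamic regret. Rapidly growing gradients, which we use in Prop.~\ref{log_lower}, also drive the lower bounds of \citet{cutkosky2017}.

\section{Learning to Hint without Waiting}

Suppose that $K$ hinters offer guesses $\h_{t,1},\dots,\h_{t,K}$ for $\g_{t-D:t}$, each of norm at most $M$. Use the nowcast $\s_t=\g_{1:t-D-1}$, and add the $K$ one-row blocks $\h_{t,k}^\top/M$ to the Fourier blocks. For $\omega\in\R^K$, let $\e_t(\omega)\defeq\g_{t-D:t}-\sum_k\omega_k\h_{t,k}$. Representing $\e(\omega)$ with the Fourier blocks, and giving the new blocks the coefficients $M\omega_k$, we obtain the following from Thm.~\ref{free_regret}.

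\begin{corollary}[Learning to hint regret]\label{hinting}
These plays satisfy
\[
\regret_T\le\inf_{\omega\in\R^K}\Phi_{2T+K}\big(\fnorm{\e(\omega)}+M\norm{\omega}_1\big).
\]
\end{corollary}

Hinter $k$ is scored by $\inner{\h_{t,k}}{\vv_t}$, which is known one round later whatever the delay. For bounded gradients and convex combinations $\omega$, the term $M\norm{\omega}_1$ is $O(D+1)$.

\para{Related work}
\citet{rakhlin2013} and \citet{cutkosky2019} learn hints from immediate gradients. Under delay, \citet[Thm.~13]{flaspohler2021} score each hinter by a convex upper bound on regret and pay an additional $O(T^{1/4}(D+1)^{3/4})$. They ask for a tighter score. Lem.~\ref{by_parts} supplies one that is an identity for linearized regret. Cor.~\ref{hinting} removes the power of $T$ from the additional cost, but it is Euclidean and has a logarithmic factor on the leading term.

\section{Conclusion}

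Under linear feedback and quadratic error budgets, the minimax regret is determined by how well the running sum of gradients can be estimated. One linear nowcast per round and a momentum correction suffice to attain it.

Three questions remain. The exact constant is Euclidean, and on the simplex our bound carries a factor $\ln d$ that some schemes do not need. With many budgets that must hold surely, we have a matching lower bound in general only when the dimension is at least the number of budgets. Finally, Thm.~\ref{minimax} takes the scheme as known, and Sec.~\ref{sec_free} adapts only over a given collection of features. Our results are theoretical, and we have not tested the algorithms on forecasting data.

\appendix

\section{Extended Literature Review}

\paragraph{Feedback that arrives once.}
Most work on delay assumes that each gradient arrives once and exactly. \citet{quanrud2015} bound regret by the square root of the total delay, and \citet{ryabchenko2026} recover this and related rates through a general reduction. \citet{esposito2026} combine the same rate with a much smaller one for self-play in zero-sum games. These works allow unknown delays, which Thm.~\ref{minimax} does not. For a constant delay and per-round forecasts with errors $\f_t$, the rate $((D+1)\sum_t\norm{\f_t}^2)^{1/2}$ is not new. It follows by running $D+1$ optimistic learners in turn \citep{weinberger2002}.

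\paragraph{Feedback that is revised.}
In addition to \citet{baron2025}, \citet{kim2026} study forecast combination with provisional and settled outcomes, and they document the cost of learning from one version while being scored on another. \citet{abdullah2026} treat losses with memory as delayed gradients and supply one hint for the whole missing sum.

\section{Proof of Thm.~\ref{sco_regret}: SCO regret}\label{proof_sco}

Let $\Pi$ be the projection onto $\wset$. The map $\ww\mapsto\Pi(\ww-G_t(\ww))$ is continuous from $\wset$ to itself, so it has a fixed point by Brouwer's theorem. Any fixed point satisfies \ref{sco}.

Fix $\uu$, set $\ww_{T+1}=\uu$, and let $\y_{t+1}=\y_t+B_t\vv_t$ for $t\in[T]$. By admissibility, $\phi_t(\ww)\defeq U(\ww,\y_t+B_t(\ww_t-\ww))$ is concave on $\wset$. Since $\y_t(\ww_t)=\y_t$, we have $\nabla\phi_t(\ww_t)=\s_t-G_t(\ww_t)$. Therefore
\begin{align*}
U(\ww_{t+1},\y_{t+1})-U(\ww_t,\y_t)&=\phi_t(\ww_{t+1})-\phi_t(\ww_t)\\
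&\le\inner{\s_t-G_t(\ww_t)}{\ww_{t+1}-\ww_t}\le-\inner{\s_t}{\vv_t},
\end{align*}
where the last step is \ref{sco} with $\ww=\ww_{t+1}$. Summing over $t$ gives
\[
\sum_t\inner{\s_t}{\vv_t}\le U(\ww_1,\zero)-U(\uu,\y_{T+1}).
\]
Also, $\sum_t\inner{\e_t}{\vv_t}=\sum_t\inner{\z}{B_t\vv_t}=\inner{\z}{\y_{T+1}}$. Lem.~\ref{by_parts} completes the proof. If \ref{sco} holds only up to an additive $\delta_t$, the same argument adds $\delta_{1:T}$ to the bound. \qed

\section{Proof of Thm.~\ref{koftrl_regret}: KOFTRL regret}\label{proof_koftrl}

We identify matrices with vectors. The adjoint of $B_t\vv=\vv\bb_t^\top$ is $B_t^\top X=X\bb_t$, so $B_t^\top B_k=C_{tk}I$. For $U=\frac\lam2(\norm{\y}^2-\norm{\ww}^2)$, the Hessian of $\ww\mapsto U(\ww,\y-B_t\ww)$ is $\lam(C_{tt}-1)I\preceq0$. Hence $U$ is admissible. Furthermore,
\[
G_t(\ww)=\s_t+\lam\sum_{k\le t-2}C_{tk}\vv_k+\lam C_{t,t-1}(\ww_{t-1}-\ww)+\lam\ww
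\]
is the gradient of the \ref{koftrl} objective, so every minimizer of that objective satisfies \ref{sco}. The objective is convex because $C_{t,t-1}\le1$. If $\e_t=X\bb_t$ for all $t$, then Thm.~\ref{sco_regret} and $U(\ww_1,\zero)\le0$ give
\[
\regret_T(\uu)\le\frac\lam2\norm{\uu}^2+\sup_{\y}\Big\{\inner{X}{\y}-\frac\lam2\norm{\y}^2\Big\}=\frac\lam2\norm{\uu}^2+\frac{\norm{X}^2}{2\lam}.
\]
Take the infimum over $X$. \qed

\section{Proof of Thm.~\ref{simplex_regret}: SCO regret on the simplex}\label{proof_simplex}

Use the features $B_t\vv=\vv\bb_t^\top$. Write $\y_i$ for row $i$ of $\y$, let $\xi_i\defeq w_i+1/d$, and define
\[
U(\ww,\y)\defeq M\sum_{i=1}^d\Big(\sqrt{\xi_i^2+\norm{\y_i}^2}-2\xi_i\ln(d\xi_i)\Big).
\]
The function $\ww\mapsto U(\ww,\y-B_t\ww)$ is separable. As $w_i$ increases, the pair $(\xi_i,\y_i)$ moves in the direction $(1,-\bb_t)$, whose squared length is at most $2$. The Hessian of the Euclidean norm at $(\xi_i,\y_i)$ has operator norm at most $1/\xi_i$. The square root therefore has second derivative at most $2/\xi_i$, while the entropy term has second derivative $-2/\xi_i$. So $U$ is admissible.

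The same estimate, applied to the two directions $(1,-\bb_t)$ and $(1,-\bb_{t-1})$, shows that coordinate $i$ of $G_t$ is a nondecreasing function of $w_i$ alone. Each play thus minimizes a separable convex function.

Since $\sum_i\xi_i=2$, Jensen's inequality and $d\xi_i\le d+1$ give
\[
2\ln2\le\sum_i\xi_i\ln(d\xi_i)\le2\ln(d+1).
\]
Hence $U(\ww_1,\zero)\le M(2-4\ln2)<0$ and $U(\uu,\y)\ge M\sum_i\norm{\y_i}-4M\ln(d+1)$. By assumption, the errors are represented by a matrix $X$ whose rows have norm at most $M$. Then $\inner{X}{\y}\le M\sum_i\norm{\y_i}$, and Thm.~\ref{sco_regret} gives the upper bound.

For the lower bound, we use the standard halving adversary with $d=2^T$. All experts start alive. In each round, split the living experts into two equal groups, and let a fair coin decide which group dies. Dead experts, including those that have just died, have loss $M$, and living experts have loss $0$. Let $\s_t$ be $\g_{1:t-1}$ plus $M$ on the experts that were already dead. Each expert then has at most one nonzero error, of size $M$. The learner's expected loss is at least $M/2$ in each round, and one expert never loses. The expected regret is at least $\frac M2\log_2d$. \qed

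\section{Proof of Lem.~\ref{radius}: Dual forms of the nowcast radius}\label{proof_radius}

(i) Substitute $\x=Q^{-1/2}\x'$. The inner maximum becomes the maximum of $\inner{Q^{-1/2}\ab_{1:t}}{\x'}$ over $\x'\perp Q^{-1/2}V_t$ with $\norm{\x'}\le1$. This is the distance from $Q^{-1/2}\ab_{1:t}$ to $Q^{-1/2}V_t$.

(ii) Write $Q_\mu\defeq\sum_j\mu_jQ_j$. If $\x$ is hidden at time $t$, then $\inner{\ab_{1:t}}{\x}^2\le\rho(Q_\mu)^2\,\x^\top Q_\mu\x$. Summing over a feasible family and taking the infimum over $\mu$ shows that its value is at most $\rho_*^2$.

For the converse, we may assume that $\rho_*>0$. Then the set
\[
\mathcal{P}\defeq\big\{(\x^\top Q_j\x)_{j\in[m]}:t\in[T],\ \x\perp V_t,\ \inner{\ab_{1:t}}{\x}=1\big\}\subset\R_+^m
\]
is nonempty. Let $\varphi(\mu)\defeq\inf_{p\in\mathcal{P}}\inner{\mu}{p}$. By homogeneity, $\varphi(\mu)=\rho(Q_\mu)^{-2}$ when $\mu$ has positive entries. For every $\mu\in\triangle_{m-1}$ and $\delta\in(0,1)$, we have $\varphi((1-\delta)\mu+\delta\one/m)\ge(1-\delta)\varphi(\mu)$. Hence the supremum of $\varphi$ over the closed simplex is $\rho_*^{-2}$. The minimax theorem holds for a bilinear function on two convex sets, one of which is compact \citep{sion1958}. It gives
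\[
\rho_*^{-2}=\sup_{\mu\in\triangle_{m-1}}\ \inf_{p\in\conv\mathcal{P}}\inner{\mu}{p}=\inf_{p\in\conv\mathcal{P}}\ \max_jp_j .
\]

Fix $0<\rho<\rho_*$, and choose $p\in\conv\mathcal{P}$ with $\max_jp_j\le\rho^{-2}$. By Carath\'eodory's theorem, $p$ lies in a simplex with at most $m+1$ affinely independent vertices in $\mathcal{P}$. If there are $m+1$, move $p$ in the direction $-\one$ until it reaches a facet. This only decreases its coordinates. So we may take $p$ to be a convex combination, with weights $\pi_i$, of at most $m$ points of $\mathcal{P}$. Let $(t_i,\x_i)$ generate these points. The family $(t_i,\rho\sqrt{\pi_i}\,\x_i)$ is feasible and has value $\rho^2$. \qed

\section{Proof of Thm.~\ref{minimax}: Exact minimax regret}\label{proof_minimax}

\paragraph{Upper bounds.}
Given $\rho>\rho_*$, choose $\mu$ so that $Q\defeq\sum_j\mu_jQ_j\succ0$ has $\rho(Q)\le\rho$. Let $\cb_t\in V_t$ attain the minimum in Lem.~\ref{radius}(i), and set
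\[
\s_t\defeq\tg_{1:t}+Z\cb_t,\qquad\bb_t\defeq Q^{-1/2}(\ab_{1:t}-\cb_t)/\rho .
\]
The nowcast $\s_t$ is available before play $t$. Since $\norm{\bb_t}\le1$, the $\bb_t$ define a kernel $C$. The errors are $\e_t=Z(\ab_{1:t}-\cb_t)=X\bb_t$ for $X\defeq\rho ZQ^{1/2}$, and
\[
\norm{X}^2=\rho^2\sum_j\mu_j\tr(ZQ_jZ^\top).
\]
Thm.~\ref{koftrl_regret} with $\lam=\rho/r$ now gives
\[
\regret_T\le\frac{r\rho}2\Big(1+\sum_j\mu_j\tr(ZQ_jZ^\top)\Big).
\]
This proves (a). Taking expectations proves the upper bound in (c). If each row of $Z$ satisfies the budgets, then each row of $X$ has norm at most $\rho$, and Thm.~\ref{simplex_regret} proves (d).

\paragraph{Lower bounds.}
Take a feasible family $(t_i,\x_i)$ of value $\rho^2$, unit vectors $\theta_i\in\R^d$, and independent uniform signs $\sigma_i$. Use linear losses with
\[
Z\defeq\sum_i\sigma_i\theta_i\x_i^\top,\qquad
\tg_t\defeq-\sum_{i:\,t_i<t}\sigma_i\inner{\ab_t}{\x_i}\theta_i,
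\qquad\text{so that}\qquad
\g_t=\sum_{i:\,t_i\ge t}\sigma_i\inner{\ab_t}{\x_i}\theta_i .
\]
If $t_i\ge t$, then $\x_i\perp V_{t_i}\supseteq V_t$. Everything seen before play $t$ is therefore a function of the signs with $t_i<t$. The gradient $\g_t$ is linear in the other signs, so $\E\inner{\g_t}{\ww_t}=0$ for every learner. It follows that
\[
\E\,\regret_T=\E\max_{\uu\in\wset}\inner{-\g_{1:T}}{\uu},\qquad\text{where}\qquad\g_{1:T}=\sum_i\sigma_i\inner{\ab_{1:t_i}}{\x_i}\theta_i .
\]

For (b), use a family with at most $m$ members, and take the $\theta_i$ orthonormal in the span of the ball. For every choice of signs, $\tr(ZQ_jZ^\top)=\sum_i\x_i^\top Q_j\x_i\le1$ and $\norm{\g_{1:T}}=\rho$. The expected regret is $r\rho$. This argument applies to any feasible family whose size is at most the dimension of the ball.

For (c), take all the $\theta_i$ equal to the direction of a diameter of $\wset$, and let $\Delta$ be the length of that diameter. Then $\E\tr(ZQ_jZ^\top)=\sum_i\x_i^\top Q_j\x_i\le1$. By the symmetry of the signs,
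\[
\E\,\regret_T=\frac\Delta2\,\E\Big|\sum_i\sigma_i\inner{\ab_{1:t_i}}{\x_i}\Big|\ge\frac{\Delta\rho}{2\sqrt2}\ge\frac{r\rho}2 .
\]
Here we used the sharp Khinchin inequality $\E|\sum_i\sigma_ic_i|\ge(\sum_ic_i^2/2)^{1/2}$ \citep{szarek1976} and Jung's inequality $\Delta\ge\sqrt2\,r$. In both cases, Lem.~\ref{radius}(ii) lets $\rho$ approach $\rho_*$. \qed

\section{Proof of Cor.~\ref{past_future}: Past and future hints}\label{proof_past_future}

The columns of $Z$ are the $\f_t$ and the $\p_t$, and $Z\ab_t=\f_t$. After subtracting forecasts, the new information before play $t$ is $\f_{t-D-1}$ and $\f_{t-D:t-1}-\p_t$. So a vector $\x=(f,p)\in\R^{2T}$ is hidden at time $t$ exactly when
\[
f_k=0\ \text{ for }k<t-D,\qquad\text{and}\qquad p_k=f_{1:k-1}\ \text{ for }k\le t .
\]
For such a vector,
\[
\inner{\ab_{1:t}}{\x}^2=f_{1:t}^2=\sum_{k\le t}(f_k^2+2f_kp_k),\qquad\text{and}\qquad f_{1:t}^2\le(D+1)\sum_kf_k^2 .
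\]
Sum these relations over a feasible family and apply Cauchy--Schwarz to the cross terms. The value of the family is at most $\min(F^2+2FP,(D+1)F^2)$, which is the upper bound.

For the lower bounds, use a single vector hidden at time $T$. First, let $l\defeq1+\min(D,\lfloor\sqrt2P/F\rfloor)$. Set $f_k=F/\sqrt l$ in the last $l$ rounds and $f_k=0$ before them. Then $\sum_kf_k^2=F^2$, and
\[
\sum_kp_k^2=F^2\frac{(l-1)(2l-1)}6\le F^2\frac{(l-1)^2}2\le P^2 .
\]
The value is $lF^2$. Since $1+\min(2P/F,D)\le(1+\sqrt2)\,l\le\frac52l$, the first lower bound follows.

Second, let $q\defeq P/(F+P)$ and $c\defeq\sqrt{F^2+2FP}$. Set $f_{T-k}=c(1-q)q^k$ for $0\le k\le D$, and let the earlier terms be zero. Then $0\le f_{1:T-k}\le cq^k$, so
\[
\sum_kf_k^2\le c^2\,\frac{1-q}{1+q}=F^2,\qquad\sum_kp_k^2\le c^2\,\frac{q^2}{1-q^2}=P^2 .
\]
Finally, $f_{1:T}=c(1-q^{D+1})$. \qed

\section{Proof of Cor.~\ref{revisions}: Revised feedback}\label{proof_revisions}

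Index the columns of $Z$ by the pairs $(j,i)$ with $j\ge1$, $i\ge0$, and $j+i\le T$. Column $(j,i)$ is the error of the estimate of $\g_j$ at age $i$, and $Z\ab_j$ is column $(j,0)$. A vector $\x$ is hidden at time $t$ exactly when $x_{j,i}=x_{j,0}$ for all $j+i\le t$. A family is feasible when, for each $(j,i)$, the squares of its members' $(j,i)$ entries sum to at most $\eps_i^2$.

\paragraph{Upper bound.}
Let $c_i\defeq1/(\eps_i\sqrt{i+1})$ and $\Gamma_k\defeq\sum_{i=0}^kc_i$. Keeping only the terms with $i\ge\lfloor k/2\rfloor$ gives
\[
\frac1{\Gamma_k}\le\frac{2\eps_{\lfloor k/2\rfloor}}{\sqrt{k+1}},\qquad\text{and hence}\qquad\sum_{k=0}^{T-1}\frac1{\Gamma_k}\le4A_T .
\]
If $\x$ is hidden at time $t$, then Cauchy--Schwarz yields
\[
\inner{\ab_{1:t}}{\x}^2\le4A_T\sum_{k=0}^{t-1}\Gamma_k\,x_{t-k,0}^2=4A_T\sum_{j+i\le t}c_i\,x_{j,i}^2 .
\]
The value of a feasible family is therefore at most $4A_T\sum_{j,i}c_i\eps_i^2\le4TA_T^2$.

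\paragraph{Lower bound.}
Redefine $\eps_T\defeq0$, and let $\beta_k\defeq\sum_{l=k}^{T-1}(\eps_l-\eps_{l+1})/\sqrt{l+1}$ for $0\le k<T$. For each $t\in[T]$, let $\x_t$ have the entry $\beta_k$ at $(t-k,i)$ for $0\le i\le k<t$, and zeros elsewhere. Then $\x_t$ is hidden at time $t$. The family is feasible because, by Minkowski's inequality,
\[
\Big(\sum_{k=i}^{T-1}\beta_k^2\Big)^{1/2}\le\sum_{l=i}^{T-1}(\eps_l-\eps_{l+1})\sqrt{\frac{l-i+1}{l+1}}\le\eps_i .
\]
Summation by parts gives $\sum_k\beta_k=\sum_l\eps_l(\sqrt{l+1}-\sqrt l)\ge A_T/2$. Since $\beta_k$ is nonincreasing, $\inner{\ab_{1:t}}{\x_t}=\sum_{k<t}\beta_k\ge tA_T/(2T)$. The value of the family is thus at least $TA_T^2/12$. The family has $T$ members, and $\inner{\ab_j}{\x_t}=0$ for $j>t$. So the construction of App.~\ref{proof_minimax} needs only dimension $T$ and uses zero forecasts. \qed

\paragraph{The regret of ODFTRL.}
Let $\eps_k=(k+1)^{-\alpha}$ with $0<\alpha<1$, let the forecasts be zero, and let $\s_t$ be the sum of the latest estimates. Then $\norm{\g_t}\le1$ and $\norm{\e_t}=O(T^{1-\alpha})$, so \eqref{huber_bound} gives $O(T^{1-\alpha/2})$.

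For the converse, take $\wset=[-1,1]$. If $g_t\equiv1$ and all revisions are exact, the regret is $\sum_t(1-(t-1)/\lam)_+\ge\min(\lam,T)/2$. Next, let $g_t=(-1)^t$, and before play $t$ report $g_{t-k}-\eps_kg_t$ for each age $1\le k<t$. Then $-g_ts_t\ge\eps_{1:t-1}$, so the regret is at least $\sum_t\min(1,\eps_{1:t-1}/\lam)$. For every $\lam$, one of these two quantities is $\Omega(T^{1-\alpha/2})$.

\section{Proof of Thm.~\ref{free_regret}: Tuning-free SCO regret}\label{proof_free}

After dividing the plays by $r$ and multiplying $\g_t$, $\s_t$, and $\z$ by $r$, we may assume that $r=1$. Write $U=\frac\eta2\,\alpha(\ww)\beta(\y)$, where $\alpha(\ww)=2-\norm{\ww}^2\in[1,2]$ and $\beta$ is the average of the hyperbolic cosines.

The function $\x\mapsto\cosh\norm{\x}$ is smooth. Its gradient has norm $\sinh\norm{\x}$, and its Hessian has eigenvalues $\cosh\norm{\x}$ and $\sinh\norm{\x}/\norm{\x}$. All three are at most $\cosh\norm{\x}$. Consider directions $(\h,\kb)$ and $(\h',\kb')$ with $\norm{\kb_j}\le\norm{\h}$ and $\norm{\kb'_j}\le\norm{\h'}$ for all $j$. The product rule and $\norm{\nabla\alpha}\le2$ give
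\begin{equation}\label{hessian}
\Big|\nabla^2(\alpha\beta)\big[(\h,\kb),(\h',\kb')\big]+2\beta\inner{\h}{\h'}\Big|\le\Big(\frac23+\frac23+\frac29\Big)\beta\norm{\h}\norm{\h'}=\frac{14}9\,\beta\norm{\h}\norm{\h'}.
\end{equation}
Taking both directions equal to $(\h,-B_t\h)$ shows that $U$ is admissible.

We have $U(\ww_1,\zero)\le\eta$ and $U(\uu,\y)\ge\frac\eta{2J}\sum_j\cosh(\norm{\y_j}/3)$. For $a\ge0$ and $c>0$, the maximum of $ax-c\cosh x$ is attained at $x=\sinh^{-1}(a/c)\le\ln(1+2a/c)$. The maximum is therefore at most $a\ln(1+2a/c)$. Apply this to each block with $x=\norm{\y_j}/3$, $a=3\norm{\z_j}$, and $c=\eta/(2J)$. Thm.~\ref{sco_regret} gives
\[
\regret_T\le\eta+\sum_j3\norm{\z_j}\ln\Big(1+\frac{12J\norm{\z_j}}\eta\Big)\le\Phi_J\Big(\sum_j\norm{\z_j}\Big).
\]

It remains to justify the claim about computation. The Jacobian of $G_t$ satisfies
\[
\inner{\h'}{\nabla G_t(\ww)\h}=-\nabla^2U\big[(\h,-B_{t-1}\h),(\h',-B_t\h')\big],
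\]
where $B_0\defeq0$. Also, $\beta(\y_t(\ww))$ varies over $\wset$ by a factor of at most $e^{2/3}<2$. By \eqref{hessian}, $G_t$ is strongly monotone, with a Lipschitz constant at most $16$ times its monotonicity constant. With a suitable step size $\tau$, the map $\ww\mapsto\Pi(\ww-\tau G_t(\ww))$ is therefore a contraction with factor at most $(1-16^{-2})^{1/2}$. \qed

\section{Proofs for the Spectral Bound and its Optimality}\label{proof_spectral}

\subsection{Proof of Cor.~\ref{spectral_regret}: Spectral regret bound}

Let $L=2T$. Fourier inversion gives $\x_t=\sum_jB_{t,j}^\top\z_j$ for $\z_j=(\operatorname{Re}\hat\x_j,\operatorname{Im}\hat\x_j)/L$. Since $\sum_j\norm{\z_j}=\fnorm{\x}$, Thm.~\ref{free_regret} gives the first claim. If $\x$ is $\e$ repeated twice, then $\hat\x_{2j}=2\hat\e_j$ and the odd coefficients vanish. In that case $\fnorm{\x}=\fnorm{\e}$.

Under delay, extend $\f$ by zeros to length $L$, and set $\x_t=\f_{t-D:t}$ for $t\in[L]$. Then $\hat\x_j=\hat\kappa_j\hat\f_j$, where $\hat\kappa_j=\sum_{k=0}^De^{-2\pi\mathrm{i}jk/L}$. By Parseval, $\frac1L\sum_j|\hat\kappa_j|^2=D+1$ and $\frac1L\sum_j\norm{\hat\f_j}^2=\sum_t\norm{\f_t}^2$. Cauchy--Schwarz gives the deterministic bound.

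In the random case, $\E\norm{\hat\f_j}^2\le T$. For $1\le j\le L/2$, we have $|\hat\kappa_j|=|\hat\kappa_{L-j}|\le\min(D+1,L/(2j))$. Hence
\[
\frac{\E\fnorm{\x}}{\sqrt T}\le\frac{D+1}L+2\int_0^{1/2}\min\Big(D+1,\frac1{2x}\Big)\,dx\le2+\ln(D+1).
\]
\qed

\subsection{Proof of Prop.~\ref{spectral_lower}: Optimality of the spectral norm}

Each $\norm{\hat\e_j}^2$ is a positive semidefinite quadratic form in the errors, and by Parseval their sum is positive definite. Every $\x\in\R^T$ is hidden at every time. A family is feasible when $\sum_i|\hat x_{i,j}|^2\le\gamma_j^2$ for all $j$. For such a family, Fourier inversion and Minkowski's inequality give
\[
\Big(\sum_ix_{i,t_i}^2\Big)^{1/2}\le\frac1T\sum_j\Big(\sum_i|\hat x_{i,j}|^2\Big)^{1/2}\le\frac1T\sum_j\gamma_j .
\]
For equality, take $t_i=i$ and $x_{i,t}=T^{-3/2}\sum_j\gamma_je^{2\pi\mathrm{i}j(t-i)/T}$ for $i\in[T]$. These vectors are real by the symmetry of $\gamma$. They satisfy $|\hat x_{i,j}|=\gamma_j/\sqrt T$ and $x_{i,i}=T^{-3/2}\sum_j\gamma_j$. Lem.~\ref{radius}(ii) completes the proof. \qed

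\subsection{Proof of Prop.~\ref{log_lower}: Necessity of the logarithm}

Give the learner the nowcasts $s_t=(-6)^t\eta$ for $t\in[T]$, and set $s_0=0$. Let $x_t\defeq(-1)^{t+1}\E w_t\in[-1,1]$ and $c_t\defeq|s_t-s_{t-1}|\le7\cdot6^{t-1}\eta$.

The first $t$ nowcasts are consistent with a sequence of linear losses for which they are exact and all later losses vanish. The learner's guarantee on that sequence reads
\[
6^t\eta-\sum_{k\le t}c_kx_k\le\eta .
\]
Since $\eta+c_{1:t-1}\le2\cdot6^{t-1}\eta$, we get $c_tx_t\ge4\cdot6^{t-1}\eta$. Hence $x_t\ge4/7$ for all $t$.

Now keep the same nowcasts, and let the errors be $e_t=(-1)^{t+1}z$. The plays have the same law as before. We have $g_{1:T}=0$ and $g_t=(-1)^{t+1}c'_t$, where $c'_1=z-c_1$ and $c'_t=2z-c_t$ for $t\ge2$. Each $c'_t$ is at least $5z/6$. The expected regret is therefore
\[
\sum_tc'_tx_t\ge\frac{10}{21}\,Tz=\frac{10}{21\ln6}\,z\ln\frac z\eta\ge\frac14\,z\ln\frac z\eta .
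\]
\qed

\end{document}
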